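# A Short Proof of the Regret Bounds for Latent Bandits.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the regret guarantee of Maillard and Mannor (2014) for bandits whose reward distributions come from a known finite list of classes. First, we show with one potential function that the confidence intervals of their algorithm fail in at most $\pi^2/3$ rounds on average, whatever the number of arms. This proves the single-cluster bound with its stated constants, where the usual union bound loses a factor equal to the number of arms. Second, we deduce the multi-cluster bound by conditioning and Jensen's inequality, with no concentration argument for the arrivals. Finally, the same lines cover the two benchmark algorithms.

## 1. Introduction

A service that recommends items may know that its users fall into a few profiles, and how each profile responds to each item, without knowing the profile of a given user. It then has to identify the profile while collecting rewards. This is the *latent bandit* problem of Maillard & Mannor (2014), hereafter [MM].

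Formally, there are finite sets $\mathcal A$ of arms, $\mathcal B$ of types and $\mathcal C$ of classes. Each type $b$ has an unknown class $c_b$. In class $c$, arm $a$ has a distribution $\nu_{a,c}$ with mean $\mu_{a,c}$, which is $R$-sub-Gaussian:
$$\forall\lambda\in\mathbb R,\qquad \mathbb E_{\nu_{a,c}}e^{\lambda(X-\mu_{a,c})}\le e^{R^2\lambda^2/2}.$$
At round $n$ the learner sees a type $b_n\sim\Upsilon$, pulls an arm $a_n$ and receives $X_n$. Given the whole sequence of types, the past and $a_n$, the reward $X_n$ has law $\nu_{a_n,c_{b_n}}$. The proofs in [MM] take the types to be independent, which we do not need. We discard types with $\Upsilon(b)=0$.

Let $\star_c$ be the optimal arm of class $c$, with ties broken once and for all, and let $\Delta_{a,c}=\mu_{\star_c,c}-\mu_{a,c}$. The regret is
$$\mathfrak R_N=\mathbb E\sum_{n=1}^N\Delta_{a_n,c_{b_n}}.$$

The main guarantee of [MM] is a logarithmic bound on $\mathfrak R_N$ in terms of gaps between classes. It has a single-cluster form (their Theorem 4) and a multi-cluster form (their Theorem 6). We prove both.

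**Previous work** The single-cluster problem goes back to Agrawal et al. (1989). Closely related optimistic algorithms were analyzed by Azar et al. (2013), [MM] and Lattimore & Munos (2014). Tirinzoni et al. (2020) combine the first and last of these analyses, with unspecified constants. Hong et al. (2020) prove a gap-free bound for a different algorithm.

The shortest arguments we know are those of [MM, Appendix A] and Lattimore & Munos (2014, Theorem 2). Both take a union bound over arms and sample sizes, and neither yields Theorem 4 of [MM] as stated:

- The first bounds the expected pulls of each arm with an additive term $1+|\mathcal A|\pi^2/3$. The factor $|\mathcal A|$ is then dropped in the last display.
- The second has an additive regret term proportional to $|\mathcal A|\max_a\Delta_{a,c}$, whereas the theorem allows only a constant times the sum of the gaps.

For Theorem 6 we know only the proof in [MM]. It restarts the analysis and carries Bernstein bounds on the arrivals through five steps.

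**Contribution** In Section 2 we replace the union bound by Markov's inequality for one potential (Lemma 1), and obtain Theorem 4 of [MM] with an additive term no larger than the stated one. In Section 3 their Theorem 6 follows in one paragraph, with explicit constants. In Section 4 their benchmark bounds follow from one more inequality. All proofs are in the appendices, and they use no result of [MM].

We have not found Lemma 1 in the literature, but the surrounding tools are known. The count of pulls is that of Auer et al. (2002), as adapted by Azar et al. (2013) and [MM]. Charging failed rounds to the largest gap follows Lattimore & Munos (2014). The lemma is a drift argument of Foster–Lyapunov type, and its Gaussian integral comes from the method of mixtures (de la Peña et al., 2004). Treating each context separately and applying Jensen's inequality is standard (Bubeck & Cesa-Bianchi, 2012, Chapter 4).

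**Notations.** The *elite* arms are $\mathcal A^\star=\{\star_c:c\in\mathcal C\}$. With $\inf\emptyset=+\infty$, let
$$\Delta^+_{a,c}=\inf\big\{\mu_{a,c'}-\mu_{a,c}:\ \star_{c'}=a,\ \mu_{a,c'}\ge\mu_{\star_c,c}\big\}\ \ge\ \Delta_{a,c}.$$
In regret bounds, the terms with $\Delta_{a,c}=0$ are read as zero.

Among the first $n$ observations of a stream, $N_a(n)$ come from arm $a$, and their average is $\widehat\mu_a(n)$. The confidence interval of [MM] is
$$S_a(n)=\Big\{x:\ |x-\widehat\mu_a(n)|\le R\sqrt{6\log(n)/N_a(n)}\Big\},$$
with $S_a(n)=\mathbb R$ when $N_a(n)=0$.

## 2. Known distributions, arrivals from one cluster.

Here all arriving types share one unknown class $\mathbf c$, and all observations form one stream.

**Algorithm** After $n$ observations, a class $c$ is *admissible* if $\mu_{a,c}\in S_a(n)$ for every arm $a$. `Single-K-UCB` selects an admissible class $c$ with the largest $\mu_{\star_c,c}$ and pulls $a_{n+1}=\star_c$. If no class is admissible, it pulls some elite arm; as in [MM, Appendix B.2], other arms are never pulled. Round-robin, or any other rule, may be used for this choice and for ties.

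**High level intuition** While $\mathbf c$ is admissible, a suboptimal arm $a$ is pulled only if its interval has length at least $\Delta^+_{a,\mathbf c}$. So the only difficulty is to count the rounds in which $\mathbf c$ is excluded.

Any arm can cause an exclusion, and a union bound pays for every arm in every round. But only one empirical mean moves per round. A sum over arms of a function of the standardized errors therefore changes in only one term, and its expected growth can be bounded without reference to the number of arms.

**Lemma 1** *Consider a finite or infinite stream $(a_n,X_n)$, real numbers $(\mu_a)_{a\in\mathcal A}$ and a filtration $(\mathcal F_n)$. Suppose that $a_n$ is $\mathcal F_{n-1}$-measurable, that $X_n$ is $\mathcal F_n$-measurable, and that $\xi_n=(X_n-\mu_{a_n})/R$ satisfies $\mathbb E[e^{\lambda\xi_n}\mid\mathcal F_{n-1}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. Then the events $E_n=\{\exists a:\mu_a\notin S_a(n)\}$ satisfy*
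$$\sum_{n\ge0}\mathbb P(E_n)\le\frac{\pi^2}{3}.$$

**Regret bound** Counting the pulls outside these events gives the following.

**Theorem 1** *For every $N\ge1$,*
$$\mathfrak R_N^{\texttt{Single-K-UCB}}\le\sum_{a\in\mathcal A^\star}\Delta_{a,\mathbf c}\bigg(\frac{24R^2\log N}{(\Delta^+_{a,\mathbf c})^2}+1\bigg)+\frac{\pi^2}{3}\max_{a\in\mathcal A^\star}\Delta_{a,\mathbf c}.$$

Bounding the maximum by the sum gives exactly Theorem 4 of [MM].

## 3. Known distributions, arrivals from several clusters.

The types may now belong to different classes. `Multiple-K-UCB` keeps one stream per type, and applies the rule of Section 2 to the stream of the current type. In particular, the $n$ in the intervals of type $b$ is the number of past visits of $b$.

Once the arrivals are fixed, each type therefore faces the problem of Section 2 with its own horizon. The bound is concave in the horizon, so only the mean number of visits is needed.

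**Theorem 2** *For every $N\ge1$,*
$$\mathfrak R_N^{\texttt{Multiple-K-UCB}}\le\sum_{b\in\mathcal B}\sum_{a\in\mathcal A^\star}\Delta_{a,c_b}\min\bigg\{\frac{24R^2\log(1+N\Upsilon(b))}{(\Delta^+_{a,c_b})^2}+1+\frac{\pi^2}{3},\ N\Upsilon(b)\bigg\}.$$

Since
$$\log(1+N\Upsilon(b))\le\log(N\Upsilon(b))+\frac1{N\Upsilon(b)},\tag{1}$$
the term indexed by $(a,b)$ is at most
$$\min\bigg\{\frac{24R^2\Delta_{a,c_b}\log(N\Upsilon(b))}{(\Delta^+_{a,c_b})^2}+O\big(\Upsilon(b)^{-1}\big),\ \Delta_{a,c_b}N\Upsilon(b)\bigg\}.$$
This is Theorem 6 of [MM]. As there, the implied constant depends on $R$ and the gaps, but not on $N$ or $\Upsilon$. Our remainder is in fact $O(1+(N\Upsilon(b))^{-1})$, which is bounded for every type expected to appear at least once.

## 4. The benchmark algorithms.

Let $\mathcal P$ be a partition of $\mathcal B$ such that the types in each block $B$ share a class $c_B$. The algorithm `UCB` on $\mathcal P$ keeps one stream per block. It pulls an arm whose interval in the current stream has the largest upper end. Singleton blocks give the benchmark `UCB` on $\mathcal B$ of [MM], and the true clusters give `UCB` on $\mathcal C$.

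**Theorem 3** *For every $N\ge1$,*
$$\mathfrak R_N^{\texttt{UCB}\text{ on }\mathcal P}\le\sum_{B\in\mathcal P}\sum_{a\in\mathcal A}\Delta_{a,c_B}\min\bigg\{\frac{24R^2\log(1+N\Upsilon(B))}{\Delta_{a,c_B}^2}+1+\frac{\pi^2}{3},\ N\Upsilon(B)\bigg\}.$$

By (1), this implies both parts of Theorem 7 of [MM].

## 5. Discussion

One lemma and one count replace the three separate analyses of [MM]. The argument needs no union bound and no concentration of the arrivals.

The proof of Lemma 1 is a few lines longer than the union bound it replaces. Those lines give the stated constant of Theorem 4 of [MM], which the union bound does not reach. For their Theorem 6 alone, where the constant is unspecified, they can be skipped (see the remark in Appendix B).

We have not revisited the lower bound of [MM] or their partial analysis of the agnostic algorithm `A-UCB`.

## A. Technical details for one cluster.

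### A.1. Proof of Lemma 1

Let $Z_a(n)=\sqrt{N_a(n)}\,(\widehat\mu_a(n)-\mu_a)/R$, with $Z_a(n)=0$ if $N_a(n)=0$. Define
$$\Phi_n=\sum_{a\in\mathcal A}\Big(e^{7Z_a(n)^2/16}-1\Big).$$
Every term is nonnegative, and $\Phi_0=0$.

**Step 1.** We show that $\mathbb E\Phi_n\le(\sqrt8-1)n$.

Condition on $\mathcal F_{n-1}$. Suppose that $a_n$ has been pulled $k$ times so far, and let $s$ be the sum of the corresponding $\xi_t$. Only the exponential of this arm changes. It goes from $g=e^{7s^2/(16k)}$ (with $s=0$ and $g=1$ if $k=0$) to
$$g'=e^{v(s+\xi_n)^2/2},\qquad v=\frac{7}{8(k+1)}<1.$$
If $G$ is an independent standard Gaussian variable, then $e^{vy^2/2}=\mathbb E_G\,e^{\sqrt v\,Gy}$ for all $y$. Tonelli's theorem and the assumption on $\xi_n$ give
$$\mathbb E[g'\mid\mathcal F_{n-1}]\le\mathbb E_G\,e^{\sqrt v\,Gs+vG^2/2}=\frac{e^{vs^2/(2(1-v))}}{\sqrt{1-v}}=\sqrt{1+7q}\;g^{1-q},$$
where $q=1/(8k+1)$, so that $v/(1-v)=7q$ and $1-q=8kq$.

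If $k=0$, the expected increase is thus at most $\sqrt8-1$. If $k\ge1$, then $q\le1/9$. Using $\sqrt{1+7q}\le1+7q/2$ and $g^q\ge1+q\log g\ge1$, we get
$$\sqrt{1+7q}\;g^{1-q}-g\le\frac{q\,g\,(7/2-\log g)}{1+q\log g}\le\frac{e^{5/2}}9<\sqrt8-1,$$
because $g(7/2-\log g)$ has maximum $e^{5/2}$. Summing over the rounds proves the claim.

**Step 2.** On $E_n$ some arm has $Z_a(n)^2>6\log n$, so $\Phi_n>n^{21/8}-1$. For $n\ge3$ we have $n^{21/8}>17$, and Markov's inequality gives
$$\mathbb P(E_n)\le\frac{(\sqrt8-1)\,n}{n^{21/8}-1}\le\frac{17}{16}(\sqrt8-1)\,n^{-13/8}\le1.95\,n^{-13/8}.$$
On $E_2$, the Cauchy–Schwarz inequality gives $\xi_1^2+\xi_2^2>6\log2>4$. Sub-Gaussianity implies $\mathbb E\xi_t^2\le1$, so $\mathbb P(E_2)\le1/2$. Also $\mathbb P(E_1)\le1$, and $E_0$ is empty.

By convexity, $\sum_{n\ge3}n^{-13/8}\le\int_{5/2}^\infty x^{-13/8}\,dx=\frac85(\frac25)^{5/8}<0.91$. Hence
$$\sum_{n\ge0}\mathbb P(E_n)\le1+\frac12+1.95\times0.91<3.28<\frac{\pi^2}3.\qquad\square$$

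### A.2. Proof of Theorem 1

Apply Lemma 1 with $\mu_a=\mu_{a,\mathbf c}$, where $\mathcal F_n$ is generated by the history up to and including the choice of $a_{n+1}$.

Suppose that a suboptimal arm $a$ is pulled at round $n+1\le N$ and that $E_n$ does not occur. Then $\mathbf c$ is admissible, so the selected class $c'$ satisfies $\star_{c'}=a$ and $\mu_{a,c'}\ge\mu_{\star_{\mathbf c},\mathbf c}$. Both $\mu_{a,c'}$ and $\mu_{a,\mathbf c}$ lie in $S_a(n)$, so
$$\operatorname{length}S_a(n)\ge\Delta^+_{a,\mathbf c}.\tag{2}$$
Thus $N_a(n)\le24R^2\log(N)/(\Delta^+_{a,\mathbf c})^2$. The counter $N_a(n)$ takes a different nonnegative integer value at each pull of $a$, whence
$$\#\{n<N:\ a_{n+1}=a\text{ and }E_n\text{ does not occur}\}\le\frac{24R^2\log N}{(\Delta^+_{a,\mathbf c})^2}+1.\tag{3}$$
These rounds give the sum in the theorem. By Lemma 1, the expected number of rounds at which $E_n$ occurs is at most $\pi^2/3$, and each costs at most $\max_{a\in\mathcal A^\star}\Delta_{a,\mathbf c}$. $\square$

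## B. Technical details for several clusters.

### B.1. Proof of Theorem 2

Fix a type $b$ and an elite arm $a$ with $\Delta_{a,c_b}>0$. Let $M$ be the number of visits of $b$ in $N$ rounds, and let $T\le M$ be the number of these visits at which $a$ is pulled.

Condition on $b_1,\dots,b_N$. The visits of $b$ now occur at fixed times, and form a run of `Single-K-UCB` of length $M$ in class $c_b$. Lemma 1 applies to this stream, with $\mathcal F_i$ generated by the full history before the reward of visit $i+1$, and $\mathcal F_M$ by the entire history. Together with (3), it gives
$$\mathbb E[T\mid b_1,\dots,b_N]\le\min\bigg\{\frac{24R^2\log(1+M)}{(\Delta^+_{a,c_b})^2}+1+\frac{\pi^2}3,\ M\bigg\},$$
which also holds when $M=0$. The right side is concave in $M$, so by Jensen's inequality $\mathbb ET$ is at most its value at $\mathbb EM=N\Upsilon(b)$. Multiply by $\Delta_{a,c_b}$ and sum over $a$ and $b$. $\square$

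**Remark.** To prove only Theorem 6 of [MM], one may replace Lemma 1 by the classical estimate $\mathbb P(E_n)\le|\mathcal A^\star|\cdot n\cdot2n^{-3}$. This is Chernoff's bound for the first $k$ rewards of each elite arm, summed over $k\le n$. The constant $\pi^2/3$ becomes $|\mathcal A^\star|\pi^2/3$, and the proof in [MM] absorbs the same factor into its $O(\Upsilon(b)^{-1})$. The whole proof then consists of this estimate, the count (3) and the conditioning above.

## C. Technical details for the benchmarks.

### C.1. Proof of Theorem 3

Consider the stream of a block $B$ of class $c$. If $a_{n+1}=a$ and $E_n$ does not occur, then
$$\mu_{\star_c,c}\le\sup S_{\star_c}(n)\le\sup S_a(n)\le\mu_{a,c}+\operatorname{length}S_a(n).$$
So (2), and hence (3), hold for every suboptimal $a\in\mathcal A$ with $\Delta_{a,c}$ in place of $\Delta^+_{a,\mathbf c}$. The argument of B.1, applied to the visits of $B$, concludes the proof. $\square$
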